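# FACTORIZED ESTIMATION OF HIGH-DIMENSIONAL COVARIANCE FUNCTIONS WITH ENTRY-SPECIFIC SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for a sparse covariance matrix $\Sigma(u)$ indexed by a scalar covariate multiply the row sparsity by a single nonparametric rate. This is so even for the factorized estimator of Zhang and Li. We allow each correlation its own amplitude and its own unknown Hölder smoothness, up to a fixed order. We construct a positive definite estimator whose spectral-norm error is, uniformly in $u$, of order at most

$$N^{-b/(2b+1)}+\sum_t\min(A_t,r_t),\qquad N\asymp n/\log(pn).$$

Here $b$ is the smoothness of the variances, and $A_t$ and $r_t$ are the amplitude and the univariate estimation rate of the $t$th correlation in a row. We assume a bounded spectral norm, a regular random design, variances bounded below, more than four conditional moments, $1/2$-Hölder means, strong mixing at a speed tied to $\log(pn)$, and either $b\ge1/2$ or bounded $\sum_tA_t$. When $p\ge n^{1+\epsilon}$, we prove a matching minimax lower bound, truncated at one, for every profile of amplitudes and smoothness indices.

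*MSC subject classifications:* Primary 62G08, 62H12; secondary 62C20, 62M10.

*Keywords and phrases:* Nonparametric covariance model, factorization, adaptive estimation, minimax rate, strong mixing.

## 1. Introduction

The covariance matrix of a large set of asset returns or brain signals often changes with an observed index $u$. Estimating it from $n$ observations in dimension $p$ means estimating $p(p+1)/2$ curves, which need not be equally smooth.

Yin et al. [20] introduced a kernel estimator for this problem. Chen and Leng [9] combined it with the thresholding of Bickel and Levina [2] to allow large $p$. Later work treats several conditioning variables [7] and factor structures [18], and there is a parallel theory for matrices that vary in time [8, 10].

Zhang and Li [21] proposed to write $\Sigma(u)=Q(u)^{1/2}C(u)Q(u)^{1/2}$, with $Q(u)=\mathrm{diag}(\Sigma(u))$, and to smooth the two factors separately. Their main result (Theorem 3.3 there) covers strongly mixing data with exponential-type tails. It bounds the spectral-norm error by

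$$O_p\Big(m_p(u)\sqrt{\log(p/h)/(nh)}\Big),\qquad nh^5=O(\log(p/h)),\tag{1.1}$$

where $m_p(u)$ is the largest number of nonzero entries in a row.

Three questions remain. The first is whether factorization improves the rate at all. All bandwidths in (1.1) must have the same order, so the bound is the one available without factorization. The second is whether each entry can be smoothed according to its own unknown regularity while the estimate stays positive definite. The bounds cited above use one known smoothness for all entries. The third is what the best possible rate then is. Cai and Zhou [6] found it for constant sparse matrices, but we know of no lower bound for entries of unequal smoothness.

This paper answers these questions under Conditions (C1)–(C5) of Section 3. Let $N\asymp n/\log(pn)$ and let the variances be $b$-Hölder. Suppose that the correlations in each row can be labelled, in an unknown way, so that the $t$th is bounded by $A_t$ and is $\gamma_t$-Hölder with constant $L_t$. Put

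$$R=N^{-b/(2b+1)}+R_C,\qquad R_C=\sum_{t=1}^{p-1}A_t\wedge r_t,\qquad r_t=N^{-1/2}\vee L_t^{1/(2\gamma_t+1)}N^{-\gamma_t/(2\gamma_t+1)}.\tag{1.2}$$

Our findings are as follows.

1. If $b\ge1/2$ or $\sum_tA_t$ is bounded, one estimator attains the rate $R$ without knowing $b$, $A_t$, $\gamma_t$ or $L_t$. It needs an upper bound on the smoothness orders and a large enough threshold constant. Thus the roughness of the variances is not multiplied by the sparsity, and each correlation contributes only its own rate.
2. If $p\ge n^{1+\epsilon}$, no estimator improves on $1\wedge R$, whatever the profile. This also holds for smaller polynomial $p$ if the rows are sparse enough.
3. For twice differentiable entries, a version of the estimator attains (1.1) with $q>4$ conditional moments, $1/2$-Hölder means, no smoothness of the design density, and a larger range of $p$.

The estimator uses no pilot estimates of the means or variances. A window holding about $J^2$ observations is cut into $J$ bins, and a polynomial is fitted to the $J$ sample correlations. The means and variances then affect the fit only at second order.

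The tools have precedents. Smoothing a nonlinear statistic of binned data appears in [4], and averaging nonlinear functions of local covariance matrices in [12]. Bandwidths are chosen by Lepski's method [13]. Taking medians over subsamples goes back to [17]; see [14, 15] for mixing data, and [1, 19] for robust estimation of constant covariance matrices. Our lower bound follows the scheme of Cai and Zhou [6], which combines Assouad's method across rows with a mixture inside each row. We supply a prior and a $\chi^2$ bound that handle arbitrary amplitudes and bump widths together.

Section 2 constructs the estimator and Section 3 states the theory. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\lambda_{\min}$ for the smallest eigenvalue, and $\wedge,\vee$ for minimum and maximum. For an interval $W$ of length $|W|$, put $\mathrm{av}_Wf=|W|^{-1}\int_Wf$. For $\gamma>0$, let $l$ be the largest integer strictly below $\gamma$, and set

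$$|f|_\gamma=\sup_{u\ne v}\frac{|f^{(l)}(u)-f^{(l)}(v)|}{|u-v|^{\gamma-l}},\qquad \|f\|_\gamma=|f|_\gamma+\max_{0\le i\le l}\sup|f^{(i)}|.$$

Unless stated otherwise, the constants in $\lesssim$ depend only on the quantities $M,q,\ell,\lambda$ introduced below.

## 2. Methodology

We observe $(\mathbf y_i,u_i)\in\mathbb R^p\times[0,1]$, $1\le i\le n$, with

$$E(\mathbf y_i\mid u_i)=\boldsymbol\mu(u_i),\qquad \mathrm{cov}(\mathbf y_i\mid u_i)=\Sigma(u_i).$$

The sequence may be dependent and nonstationary. Write $\Sigma=(\sigma_{jk})$ and $C=(c_{jk})$. We estimate the bounded curves

$$\theta_{jk}=c_{jk}\quad(j\ne k),\qquad \theta_{jj}=\sigma_{jj}/(1+\sigma_{jj}).$$

Fix a polynomial degree $\ell\ge1$ and a threshold constant $\lambda$.

*Segments, windows and bins.* Let $K$ be the smallest odd integer not below $\log(pn)$, and let $n_0=\lfloor n/(2K)\rfloor$. Let $N$ be the largest power of $4$ not exceeding $n_0$. We assume throughout that $N\ge(\ell+1)^2$. For $1\le\nu\le K$, segment $\nu$ consists of the times $2(\nu-1)n_0+1,\dots,2(\nu-1)n_0+N$.

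The candidate bandwidths are

$$\mathcal H=\{h=4^{-i}:(\ell+1)^2/N\le h\le H\},$$

where $H\in[(\ell+1)^2/N,1]$ is a power of $1/4$. For $h\in\mathcal H$ put $J=\sqrt{Nh}$, which is an integer, and

$$\tau_h=(Nh)^{-1/2}=1/J.$$

Divide $[0,1]$ into *windows* of length $h$, and divide each window into $J$ equal *bins*.

*Local correlations.* For a segment $\nu$ and a bin $I$, let $(S_{jk})$ be the sample covariance matrix of those $\mathbf y_i$ in the segment for which $u_i\in I$. The divisor is their number, and the matrix is zero if there are none. Set

$$Z^{\nu}_{jk,I}=\frac{S_{jk}}{\sqrt{S_{jj}S_{kk}}}\quad(j\ne k),\qquad Z^\nu_{jj,I}=\frac{S_{jj}}{1+S_{jj}},$$

with $0/0=0$.

In a window $W$, let $x_I$ be the bin midpoints. Let $\phi_0,\dots,\phi_\ell$ be the orthonormal polynomials of degrees $0,\dots,\ell$ for the uniform distribution on these midpoints. For $u\in W$ define

$$\hat\theta_{jk,h}(u)=\sum_{l=0}^{\ell}\phi_l(u)\operatorname*{median}_{1\le\nu\le K}\hat\beta^\nu_l,\qquad \hat\beta^\nu_l=\frac1J\sum_{I\subset W}\phi_l(x_I)Z^\nu_{jk,I}.\tag{2.1}$$

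*Choice of bandwidths.* Let $\mathcal G$ be a partition of the unordered off-diagonal pairs into groups that will share a bandwidth. Each diagonal entry forms a further group of its own. For a group $G$, let $\hat h_G$ be the largest $h\in\mathcal H$ such that

$$\max_{(j,k)\in G}\sup_u|\hat\theta_{jk,h}(u)-\hat\theta_{jk,h'}(u)|\le2\lambda\tau_{h'}\quad\text{for all }h'\in\mathcal H,\ h'\le h.\tag{2.2}$$

Write $\hat\theta_{jk}=\hat\theta_{jk,\hat h_G}$ for $(j,k)\in G$. The *default estimator* takes $H=1$ and singleton groups, so that every entry has its own bandwidth.

*Thresholding and shrinkage.* Let $\hat C(u)$ have unit diagonal and off-diagonal entries

$$\hat c_{jk}(u)=\mathrm{sign}(\hat\theta_{jk}(u))\big(|\hat\theta_{jk}(u)|-\lambda\tau_{\hat h_G}\big)_+,\qquad (j,k)\in G.$$

To obtain $\hat\sigma_{jj}(u)$, clip $\hat\theta_{jj}(u)$ to $[1/n,1-1/n]$ and apply $x\mapsto x/(1-x)$. Put $\hat Q=\mathrm{diag}(\hat\sigma_{jj})$ and $\hat\kappa=(N^{-1/2}-\lambda_{\min}(\hat C))_+$. Our estimator is

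$$\hat\Sigma(u)=\hat Q(u)^{1/2}\,\frac{\hat C(u)+\hat\kappa(u)I_p}{1+\hat\kappa(u)}\,\hat Q(u)^{1/2}.$$

It is always positive definite and has the same zeros as $\hat C(u)$.

## 3. Theory

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all events $A$ determined by the observations up to time $i$, and all events $B$ determined by those from time $i+k$ on. We assume the following for some $M\ge1$, $q>4$ and $a\in(0,1/2]$.

**(C1)** Each $u_i$ has a density with values in $[1/M,M]$. For $i\ne i'$, the pair $(u_i,u_{i'})$ has a density bounded by $M$.

**(C2)** $E(|y_{ij}-\mu_j(u_i)|^q\mid u_i)\le M$ and $\sigma_{jj}(u)\ge1/M$ for all $i,j,u$.

**(C3)** $\sum_{k\ge1}\alpha(k)^{1/2-2/q}\le M$ and $\alpha(n_0)\le e^{-7K}$.

**(C4)** $|\mu_j|_{1/2}\le M$ and $|\sigma_{jj}|_a\le M$ for all $j$.

**(C5)** $\sup_u\|\Sigma(u)\|\le M$.

Zhang and Li assume $\alpha(k)\le\exp(-\tau_2k^{\kappa_2})$. In that case (C3) holds whenever $\log(pn)$ is at most a small multiple of $n^{\kappa_2/(1+\kappa_2)}$. By comparison, the hypotheses of their entrywise Theorem 3.2, on which (1.1) rests, force $\log p=O(n^{\kappa_2/(2+3\kappa_2)})$. Condition (C2) allows polynomial tails. It is conditional on $u_i$, however, whereas their exponential tail condition is unconditional, so the two are not formally nested.

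For $h\in\mathcal H$ define the bias

$$B_{jk}(h)=\max_{|W|=h}\ \min_{\deg P\le\ell}\ \sup_W|\theta_{jk}-P|+\mathbf 1\{j\ne k\}\,(h/N)^a\sup|c_{jk}|,$$

where the maximum is over windows. The last term is the only effect of the variances on the correlations. It is at most $\tau_h$ when $a=1/2$.

**PROPOSITION 3.1.** *Under (C1)–(C5), there are a constant $D_0=D_0(M,q,\ell)$ and an event $\mathcal E$ of probability at least $1-(pn)^{-2}$ on which, for all $j,k$, all $h\in\mathcal H$ and all windows $W$ of length $h$,*

$$\sup_W|\hat\theta_{jk,h}-\theta_{jk}|\le D_0\{\tau_h+B_{jk}(h)\},\tag{3.1}$$

$$\sup_W|\hat\theta_{jk,h}|\le D_0\{\tau_h+\mathrm{av}_W|c_{jk}|\}\qquad(j\ne k).\tag{3.2}$$

From now on we assume $\lambda\ge(4\ell+5)D_0$. For $(j,k)$ in a group $G$, put

$$\rho_{jk}=\min_{h\in\mathcal H}\Big\{\tau_h+\max_{(j',k')\in G}B_{j'k'}(h)\Big\},\qquad \eta_{jk}(u)=|c_{jk}(u)|\wedge\rho_{jk}.$$

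Thus $\eta_{jk}$ is the error bound of an oracle that knows the best bandwidth and also knows when to estimate by zero. The next theorem compares each entry with this oracle.

**THEOREM 3.1.** *Under (C1)–(C5), on $\mathcal E$ we have $\sup|\hat\theta_{jj}-\theta_{jj}|\le3\lambda\rho_{jj}$ for all $j$. Moreover, for all $j\ne k$ and all $u$,*

$$|\hat c_{jk}(u)-c_{jk}(u)|\lesssim\eta_{jk}(u)+\mathrm{av}_{W_{jk}(u)}\eta_{jk},$$

*where $W_{jk}(u)$ is the window of the selected length that contains $u$.*

To pass to matrices, let

$$\rho_Q=\max_j\rho_{jj},\qquad \Delta_1=\max_j\sum_{k\ne j}\sup_u\eta_{jk}(u),\qquad \Delta_2=\max_j\sup_u\sum_{k\ne j}\eta_{jk}(u),$$

and put $\Delta=\min\{\Delta_1,\ (|\mathcal G|\wedge\log N)\Delta_2\}$.

**THEOREM 3.2.** *Under (C1)–(C5), on $\mathcal E$ we have $\sup_u\|\hat C(u)-C(u)\|\lesssim\Delta$. If $\rho_Q$ is below a constant depending only on $M$ and $\lambda$, then also*

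$$\sup_u\|\hat\Sigma(u)-\Sigma(u)\|\lesssim\rho_Q+\Delta.$$

We now turn to the main result. A *profile* consists of $b\in(0,\ell+1]$ and triples

$$(A_t,\gamma_t,L_t)\in[0,1]\times(0,\ell+1]\times[0,\infty),\qquad 1\le t\le p-1.$$

The triples may depend on $n$ and $p$ in any way. Let $\mathcal P$ be the set of laws of the sample for which:

- (C1)–(C5) hold with $a=b\wedge\frac12$, and $\|\sigma_{jj}\|_b\le M$ for all $j$;
- for each $j$ there is a bijection $k\mapsto t$ from $\{k:k\ne j\}$ to $\{1,\dots,p-1\}$ such that $\sup|c_{jk}|\le A_t$ and $|c_{jk}|_{\gamma_t}\le L_t$.

Let $R$ and $R_C$ be as in (1.2).

**THEOREM 3.3.** *Suppose that $b\ge1/2$ or $\sum_tA_t\le M$, and that $N\ge N_0(M,q,\ell,\lambda,b)$. Under every law in $\mathcal P$, with probability at least $1-(pn)^{-2}$, the default estimator satisfies*

$$\sup_{u\in[0,1]}\|\hat\Sigma(u)-\Sigma(u)\|\lesssim N^{-b/(2b+1)}+\sum_{t=1}^{p-1}A_t\wedge r_t=R.$$

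*If $b\ge1/2$, then on the same event $\sup_u\|\hat C(u)-C(u)\|\lesssim R_C$.*

**THEOREM 3.4.** *Let $M\ge M_0(q)$ and $\epsilon\in(0,1)$. Take any profile, and let $s=\#\{t:A_t>0\}$. Suppose that*

$$p\ge n^\epsilon,\qquad n\wedge s^2\le p^{1-\epsilon},\tag{3.3}$$

*and that $n$ exceeds a constant depending on $\epsilon$. There is $d=d(\ell,\epsilon)>0$ such that every estimator $\tilde\Sigma$ satisfies*

$$\sup_{P\in\mathcal P}P\big(\|\tilde\Sigma(1/2)-\Sigma(1/2)\|\ge d\,(1\wedge R)\big)\ge1/7.$$

*The same holds for estimating $C(1/2)$, with $R_C$ in place of $R$. Both bounds already hold for independent Gaussian data with zero mean and uniform design.*

Under the conditions of both theorems, the minimax rate is therefore $1\wedge R$, since the zero estimator has bounded error. In particular, consistent estimation over $\mathcal P$ is possible exactly when $R\to0$. For $b\ge1/2$, the minimax rate for the correlation matrix does not involve $b$.

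The last two results allow the zero pattern to move freely with $u$. The first recovers (1.1).

**COROLLARY 3.1.** *Assume (C1)–(C5) with $a=1/2$. Suppose that $\|\sigma_{jj}\|_2\le M$ and $|c_{jk}|_2\le M$ for all $j,k$, and that $NH^5\le M$. If $\lambda$ is a large enough constant and $\tau_H$ is small enough, then on $\mathcal E$, for all $u$,*

$$\|\hat\Sigma(u)-\Sigma(u)\|\lesssim m_p(u)\sqrt{\log(pn)/(nH)}.$$

For bandwidths $h\ge1/n$ allowed in (1.1), we have $\log(p/h)\asymp\log(pn)$, so the two rates agree.

**COROLLARY 3.2.** *Assume (C1)–(C5) with $a=1/2$. Suppose that $\|\sigma_{jj}\|_b\le M$ and $|c_{jk}|_\gamma\le M$ for unknown $b\in[1/2,\ell+1]$ and $\gamma\in(0,\ell+1]$. Suppose also that $\sum_{k\ne j}|c_{jk}(u)|^\zeta\le s_*$ for all $j,u$, where $0\le\zeta<1$, $s_*\ge1$ and $0^0=0$. If $H=1$ and $N$ is large, then on $\mathcal E$,*

$$\sup_u\|\hat\Sigma(u)-\Sigma(u)\|\lesssim N^{-b/(2b+1)}+(|\mathcal G|\wedge\log N)\,s_*N^{-(1-\zeta)\gamma/(2\gamma+1)}.$$

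*With one off-diagonal group, this rate, truncated at one, is minimax when $n\le p^{1-\epsilon}$.*

These bounds carry over to inverses. If $\|\hat\Sigma-\Sigma\|\le e$ and $\lambda_{\min}(\Sigma)\ge s_0\ge2e$ at a point $u$, then $\lambda_{\min}(\hat\Sigma)\ge s_0/2$ there. Hence

$$\|\hat\Sigma\Sigma^{-1}-I_p\|\le e/s_0,\qquad\|\Sigma\hat\Sigma^{-1}-I_p\|\le2e/s_0,\qquad\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le2e/s_0^2.$$

## 4. Worked examples

We evaluate $R$ in three settings, assuming (C1)–(C5) and $n\le p^{1-\epsilon}$. No simulations are reported.

*Setting 1: moving volatilities and constant correlations.* Let $b=1$, and let each row contain $s\ge1$ constant correlations, so that $A_t=\mathbf 1\{t\le s\}$ and $L_t=0$. Then

$$R=N^{-1/3}+sN^{-1/2}.$$

The entries of $\Sigma$ are in general only Lipschitz. Over all $s$-sparse matrices with Lipschitz entries, Theorem 3.4 gives the lower bound $1\wedge sN^{-1/3}$. The factorized structure therefore extends the range of consistency from $s=o(N^{1/3})$ to $s=o(N^{1/2})$.

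*Setting 2: a few rough correlations.* Let $b=2$. Let each row contain one Lipschitz correlation and $s$ twice differentiable ones, all in unknown positions and with $A_t=L_t=1$. Then $R\asymp N^{-1/3}+sN^{-2/5}$. A bound based on the common smoothness gives only $sN^{-1/3}$.

*Setting 3: geometric decay.* The second simulation design of [21] has $\sigma_{jk}(u)=e^{u/2}\varphi(u)^{|j-k|}$ on $[-1,1]$, where $\varphi$ is the standard normal density. Here $m_p(u)=p$, so (1.1) gives no information.

Rescale $u$ to $[0,1]$ and label the entries of each row by their distance from the diagonal. Since $\varphi<0.4$, we may take $b=\gamma_t=\ell+1$, $A_t=2^{-t/2}$ and $L_t\lesssim2^{-t/2}$. Then

$$R\lesssim N^{-b/(2b+1)}+N^{-1/2}\log N\lesssim N^{-(\ell+1)/(2\ell+3)}.$$

## 5. Discussion and conclusion

Separating variances from correlations changes the minimax rate. Under the conditions of Theorems 3.3 and 3.4, the variances contribute one univariate rate and the correlations contribute the sum of their own rates along a row. Ignorance of the smoothness of the entries costs only a constant factor.

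Several limits should be noted. The threshold constant must exceed a level that depends on $M$, $q$ and $\ell$. Our constants are conservative, and calibration in small samples is not addressed. If $b<1/2$ and $\sum_tA_t$ is unbounded, our proof leaves an extra term $N^{-b}\sum_tA_t$, and we do not know the sharp rate. We also do not know whether the factor $\log N$ in Corollary 3.2 is needed when entry-specific bandwidths meet moving supports. Multivariate indices are not covered.

## APPENDIX A: PROOFS

Until the end of the proof of Proposition 3.1, implied constants depend only on $M,q,\ell$.

**LEMMA A.1.** *Let $V\subset[0,1]$ be an interval. Let $X_i$ be a function of $(\mathbf y_i,u_i)$ that vanishes when $u_i\notin V$ and satisfies $E(|X_i|^{q/2}\mid u_i)\lesssim1$. Then the sum of the $X_i$ over a segment has variance $\lesssim N|V|$.*

*Proof.* By (C1), $|EX_i|$, $EX_i^2$ and $E|X_i|^{q/2}$ are all $\lesssim|V|$. For $i\ne i'$, Hölder's inequality gives

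$$E|X_iX_{i'}|\lesssim|V|^{4/q}P(u_i\in V,\ u_{i'}\in V)^{1-4/q}\lesssim|V|^{2-4/q}.$$

The same bound follows for $|\mathrm{cov}(X_i,X_{i'})|$. Davydov's inequality [11, Corollary A.2] gives a second bound,

$$|\mathrm{cov}(X_i,X_{i'})|\le8\alpha(|i-i'|)^{1-4/q}\big(E|X_i|^{q/2}\,E|X_{i'}|^{q/2}\big)^{2/q}\lesssim\alpha(|i-i'|)^{1-4/q}|V|^{4/q}.$$

The geometric mean of the two bounds is of order $|V|\,\alpha(|i-i'|)^{1/2-2/q}$. Summing and using (C3) completes the proof. ∎

**Proof of Proposition 3.1.** Fix $j,k,h$ and $W$. The bins have length $\delta=h/J=J/N=\sqrt{h/N}\le\tau_h$.

We first note that $\sup_W|\phi_l|\lesssim1$. Indeed, after rescaling $W$ to $[0,1]$, the Gram matrix of $1,x,\dots,x^\ell$ on the midpoints is positive definite for each $J\ge\ell+1$. It also converges to a positive definite limit as $J\to\infty$, so its smallest eigenvalue is bounded below.

*Step 1: expansion in one bin.* Fix a segment $\nu$ and a bin $I$. Let $n_I\in[J/M,MJ]$ be the expected number of observations of the segment with $u_i\in I$. Put $z_{ij}=y_{ij}-\mu_j(x_I)$ and, summing over the segment,

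$$T_I=\frac1{n_I}\sum_i\mathbf 1\{u_i\in I\}\,(1,z_{ij},z_{ik},z_{ij}^2,z_{ik}^2,z_{ij}z_{ik})^T,\qquad\bar T_I=ET_I.$$

By (C2), (C4) and Lemma A.1,

$$E\|T_I-\bar T_I\|^2\lesssim N\delta/J^2=1/J.\tag{A.1}$$

For $T=(T_0,\dots,T_5)$ define

$$s_{jj}(T)=\frac{T_3}{T_0}-\frac{T_1^2}{T_0^2},\qquad s_{kk}(T)=\frac{T_4}{T_0}-\frac{T_2^2}{T_0^2},\qquad s_{jk}(T)=\frac{T_5}{T_0}-\frac{T_1T_2}{T_0^2}.$$

Let $\Phi=s_{jk}/\sqrt{s_{jj}s_{kk}}$ if $j\ne k$. If $j=k$, use only the first formula and let $\Phi=s_{jj}/(1+s_{jj})$. Then $Z^\nu_{jk,I}=\Phi(T_I)$ whenever the right side is defined.

Let $\pi$ be the probability measure on $I$ whose density is proportional to the sum of the design densities in the segment. This density is at most $M^2/\delta$. We have

$$s_{jk}(\bar T_I)=\int\sigma_{jk}\,d\pi+\mathrm{cov}_\pi(\mu_j,\mu_k),\qquad|\mathrm{cov}_\pi(\mu_j,\mu_k)|\le M^2\delta,\tag{A.2}$$

and likewise for $s_{jj}$ and $s_{kk}$, which are therefore at least $1/M$ at $\bar T_I$.

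The vector $\bar T_I$ is bounded and has first coordinate $1$. Hence $\Phi$ has bounded first and second derivatives on a ball of fixed radius about $\bar T_I$. It follows that

$$|Z^\nu_{jk,I}-\Phi(\bar T_I)-\nabla\Phi(\bar T_I)^T(T_I-\bar T_I)|\lesssim\|T_I-\bar T_I\|^2.\tag{A.3}$$

Inside the ball this is Taylor's theorem. Outside it, the inequality holds because $|Z^\nu_{jk,I}|\le1$.

*Step 2: fluctuation in one segment.* Put $\beta_l^\nu=J^{-1}\sum_I\phi_l(x_I)\Phi(\bar T_I)$, and insert (A.3) into $\hat\beta^\nu_l-\beta_l^\nu$. By (A.1), the remainders contribute $O(1/J)$ in $L^1$. The linear terms add up to $J^{-2}\sum_i(X_i-EX_i)$, where the $X_i$ satisfy the conditions of Lemma A.1 with $V=W$. This sum has variance $\lesssim J^{-4}Nh=J^{-2}$. Therefore

$$E\max_l|\hat\beta_l^\nu-\beta_l^\nu|\le D_1\tau_h$$

for a constant $D_1$.

*Step 3: medians.* Call segment $\nu$ bad if this maximum exceeds $e^{12}D_1\tau_h$. Each segment is bad with probability at most $e^{-12}$. The segments are more than $n_0$ apart. Applying the definition of $\alpha$ repeatedly, any given $(K+1)/2$ segments are all bad with probability at most

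$$e^{-6K}+K\alpha(n_0)\le2e^{-6K}.$$

So a majority is bad with probability at most $2^{K+1}e^{-6K}\le2(pn)^{-5}$.

There are at most $p^2n$ triples $(j,k,W)$, counting all bandwidths. Let $\mathcal E$ be the event that none of them has a bad majority. Then $P(\mathcal E)\ge1-(pn)^{-2}$. On $\mathcal E$, for every real $x$,

$$\big|\operatorname*{median}_\nu\hat\beta_l^\nu-x\big|\le e^{12}D_1\tau_h+\max_\nu|\beta_l^\nu-x|.\tag{A.4}$$

*Step 4: bias.* Suppose first that $j\ne k$, and put $w_j=(\sigma_{jj}/\int\sigma_{jj}\,d\pi)^{1/2}$. By (A.2),

$$\Phi(\bar T_I)=\int w_jw_kc_{jk}\,d\pi+O(\delta).\tag{A.5}$$

We have $\int w_j^2\,d\pi=1$ and $|w_j-1|\lesssim\delta^a$ on $I$. Hence

$$\int w_jw_k\,d\pi=1-\tfrac12\int(w_j-w_k)^2\,d\pi=1-O(\delta^{2a}).$$

Thus $\Phi(\bar T_I)$ is within $O(\delta+(h/N)^a\sup|c_{jk}|)$ of a weighted average of $c_{jk}$ over $I$. If $j=k$, then (A.2) and the monotonicity of $x/(1+x)$ put $\Phi(\bar T_I)$ within $O(\delta)$ of the interval $[\inf_I\theta_{jj},\sup_I\theta_{jj}]$.

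Let $P$ be a best approximation of degree at most $\ell$ to $\theta_{jk}$ on $W$, so that $\sup_W|P|\le2$. Markov's inequality for polynomials [3] gives $\sup_W|P'|\le4\ell^2/h$. So $P$ varies by at most $4\ell^2/J$ on a bin. In both cases we conclude that

$$|\Phi(\bar T_I)-P(x_I)|\lesssim\tau_h+B_{jk}(h).$$

The $l$th coefficient of $P$ in the basis $(\phi_l)$ is $J^{-1}\sum_I\phi_l(x_I)P(x_I)$. Taking this number as $x$ in (A.4) proves (3.1).

Finally, (A.5) and the bound on the density of $\pi$ give $|\Phi(\bar T_I)|\lesssim\mathrm{av}_I|c_{jk}|+\tau_h$ for $j\ne k$. Taking $x=0$ in (A.4) proves (3.2). ∎

**Proof of Theorem 3.1.** Fix a group $G$. Write $B(h)=\max_{(j,k)\in G}B_{jk}(h)$, and let $\rho$ be the common value of $\rho_{jk}$ on $G$. The windows are nested, so $B$ is nondecreasing, and $B\le2$.

Call $h$ *valid* if $D_0(\tau_h+B(h))\le\lambda\tau_h$. Every bandwidth below a valid one is valid. The smallest bandwidth has $\tau_h>1/(2\ell+2)$, so it is valid because $\lambda\ge(4\ell+5)D_0$.

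Let $h_*$ be the largest valid bandwidth. For $h\le h_*$ we have $\tau_h\ge\tau_{h_*}$. For $h>h_*$ we have

$$B(h)\ge B(4h_*)>(\lambda/D_0-1)\tau_{h_*}/2\ge\tau_{h_*}.$$

Hence $\tau_{h_*}\le\rho$.

By (3.1), $\sup|\hat\theta_{jk,h}-\theta_{jk}|\le\lambda\tau_h$ for every valid $h$. So $h_*$ satisfies (2.2), and $\hat h_G\ge h_*$. Applying (2.2) to $\hat h_G$ with $h'=h_*$ gives

$$\sup|\hat\theta_{jk}-\theta_{jk}|\le3\lambda\rho,\qquad\text{and}\qquad\sup|\hat c_{jk}-c_{jk}|\le4\lambda\rho\quad(j\ne k).\tag{A.6}$$

This proves the claim for the diagonal.

Now let $j\ne k$ and $W=W_{jk}(u)$. If $|c_{jk}|\ge\rho$ on at least half of $W$, then $\mathrm{av}_W\eta_{jk}\ge\rho/2$, and the claim follows from (A.6).

Otherwise, the polynomial $\hat\theta_{jk}$ is bounded by $(3\lambda+1)\rho$ on half of $W$. By the Remez inequality [3], a polynomial of degree at most $\ell$ that is bounded by $x$ on a subset of half the measure of an interval is bounded by $6^\ell x$ on the whole interval. With (A.6), this gives $|c_{jk}|\lesssim\rho$ on $W$, and so $|c_{jk}|\lesssim\eta_{jk}$ on $W$. By (3.2) and the thresholding, $|\hat c_{jk}(u)|\le D_0\,\mathrm{av}_W|c_{jk}|$. Therefore

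$$|\hat c_{jk}(u)-c_{jk}(u)|\le D_0\,\mathrm{av}_W|c_{jk}|+|c_{jk}(u)|\lesssim\mathrm{av}_W\eta_{jk}+\eta_{jk}(u).\qquad∎$$

**Proof of Theorem 3.2.** The spectral norm of a symmetric matrix is at most its largest absolute row sum. Summing the bound of Theorem 3.1 over $k$ gives $O(\Delta_1)$.

For fixed $u$, the windows $W_{jk}(u)$ take at most $|\mathcal G|\wedge|\mathcal H|$ distinct values, and $|\mathcal H|\lesssim\log N$. For each such window $W$ we have $\sum_{k\ne j}\mathrm{av}_W\eta_{jk}\le\Delta_2$. The row sum is therefore also $O((|\mathcal G|\wedge\log N)\Delta_2)$. This proves the first claim.

Next, $\theta_{jj}\in[1/(M+1),M/(M+1)]$ and $\rho_Q\ge N^{-1/2}\ge1/n$. So for small $\rho_Q$, clipping does not increase the error, and $\|\hat Q^{1/2}-Q^{1/2}\|\lesssim\rho_Q$. Since $C$ is positive semidefinite with $\|C\|\le M^2$,

$$\hat\kappa\le N^{-1/2}+\|\hat C-C\|,\qquad\Big\|\frac{\hat C+\hat\kappa I_p}{1+\hat\kappa}-C\Big\|\le\|\hat C-C\|+(1+M^2)\hat\kappa.$$

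Multiplying the three factors gives, for each $u$,

$$\|\hat\Sigma(u)-\Sigma(u)\|\lesssim\rho_Q+\|\hat C(u)-C(u)\|.\tag{A.7}$$

The second claim follows. ∎

**Proof of Theorem 3.3.** Put

$$h_t=1\wedge(NL_t^2)^{-1/(2\gamma_t+1)},\tag{A.8}$$

with $h_t=1$ if $L_t=0$. Then $r_t=(Nh_t)^{-1/2}$, and $L_th^{\gamma_t}\le\tau_h$ for $h\le h_t$.

If the entry $(j,k)$ has label $t$, Taylor's theorem gives

$$B_{jk}(h)\le L_th^{\gamma_t}+A_t(h/N)^a.$$

If $h_t\ge\min\mathcal H$, evaluate this at the $h\in\mathcal H$ with $h_t/4<h\le h_t$. Otherwise $r_t>1/(2\ell+2)$, while $\rho_{jk}\le3$. In either case,

$$\rho_{jk}\lesssim r_t+\mathbf 1\{b<1/2\}A_tN^{-b}.$$

Since $\sup_u\eta_{jk}(u)\le A_t\wedge\rho_{jk}$, we obtain

$$\Delta_1\lesssim R_C+\mathbf 1\{b<1/2\}N^{-b}\sum_tA_t.$$

If $\sum_tA_t\le M$, the last term is at most $MN^{-b/(2b+1)}$.

By the chain rule, $|\theta_{jj}|_b\lesssim1$. The same choice of bandwidth then gives $\rho_Q\lesssim N^{-b/(2b+1)}$, which is small for $N\ge N_0$. Theorem 3.2 completes the proof. ∎

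**Proof of Theorem 3.4.** Take independent observations, with $u_i$ uniform and $\mathbf y_i$ conditionally Gaussian with mean zero. Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$, with $\psi(0)=1$. Its seminorms $|\psi|_\gamma$, $0<\gamma\le\ell+1$, are bounded in terms of $\ell$.

Let $\epsilon_1\le1/4$ be a small constant depending on $\ell$ and $\epsilon$. Since $n/N\le16K$ and $p\ge n^\epsilon$, we can arrange that

$$\Lambda:=2\epsilon_1^2n/N\le(\epsilon/8)\log p.\tag{A.9}$$

We use the following Gaussian integral. If $p_E$ is the centred normal density with covariance $I+E$, and $\|E\|,\|E'\|<1$, then

$$\int p_Ep_{E'}/p_0=\det(I-EE')^{-1/2}.\tag{A.10}$$

It suffices to prove the lower bound separately for the two terms of $R$. Steps 1–3 treat $R_C$, which we may assume is positive.

*Step 1: a prior for the correlations.* Let $m=\lfloor p/2\rfloor$ and $m_1=\lfloor m/4\rfloor$. Choose disjoint sets of coordinates $\mathcal J$ and $\mathcal K$, of sizes $m_1$ and $m$.

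Keep the $s'=s\wedge m_1$ labels with the largest values of $A_t\wedge r_t$, and renumber them $1,\dots,s'$. For large $p$, they carry at least a tenth of $R_C$. We can therefore choose $d_t\in[0,\epsilon_1(A_t\wedge r_t)]$ with

$$S:=\sum_{t\le s'}d_t=\epsilon_1(1\wedge R_C)/10.$$

With $h_t$ as in (A.8), set $f_t(u)=d_t\psi((u-1/2)/h_t)$ if $h_t<1$, and $f_t\equiv d_t$ otherwise. When $h_t<1$ we have $r_t=L_th_t^{\gamma_t}$. So in both cases, for small $\epsilon_1$,

$$0\le f_t\le f_t(1/2)=d_t\le A_t,\qquad|f_t|_{\gamma_t}\le L_t,\qquad\int_0^1f_t^2\le d_t^2h_t\le\epsilon_1^2/N.\tag{A.11}$$

Draw an array $(k_{jt})_{j\in\mathcal J,\,t\le s'}$ uniformly among the arrays with entries in $\mathcal K$ that have no repetition in any row or any column. Such arrays exist, by cyclic shifts. Independently, draw independent uniform signs $\omega_j$, $j\in\mathcal J$. Let $\Sigma(u)$ have unit diagonal, entries

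$$\sigma_{j,k_{jt}}(u)=\sigma_{k_{jt},j}(u)=\omega_jf_t(u),$$

and zeros elsewhere.

Each label occurs at most once in each row of $\Sigma$. The off-diagonal absolute row sums are therefore at most $S\le1/4$. Giving the unused labels to the zero entries shows that the law belongs to $\mathcal P$. Note also that $C=\Sigma$.

*Step 2: a single sign cannot be recovered.* Fix $j\in\mathcal J$, and condition on the other signs and the other rows of the array. Write $(k_t)$ for row $j$. Given all its other entries, $k_t$ is uniform on a set of at least $m-m_1-s'\ge m/2$ points. Averaging, we get

$$P(k_t=k\mid k_1,\dots,k_{t-1})\le2/m\qquad\text{for all }k.\tag{A.12}$$

Let $P_\pm$ be the law of the sample when $\omega_j=\pm1$, mixed over $(k_t)$. Let $P_0$ be the law obtained by setting the off-diagonal entries in row and column $j$ of $\Sigma$ to zero.

Let $\Sigma_0(u)$ be the covariance matrix of the other $p-1$ coordinates, which does not depend on $(k_t)$ or $\omega_j$. By the Neumann series, the entries of $\Sigma_0(u)^{-1}$ are bounded in absolute value by those of

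$$\Gamma=\sum_{i\ge0}|\Sigma_0(1/2)-I|^i,$$

where the absolute value is entrywise and the powers are matrix powers. The matrix $\Gamma$ is symmetric and nonnegative, with row sums at most $2$.

Let $(k_t')$ be an independent copy of $(k_t)$. With $e_k$ the coordinate vectors, put

$$x(u)=\sum_tf_t(u)e_{k_t},\qquad x'(u)=\sum_tf_t(u)e_{k'_t},\qquad z=x^T\Sigma_0^{-1}x'.$$

After whitening by the covariance under $P_0$, the two perturbations are $E=\pm(e_jv^T+ve_j^T)$ and $E'=\pm(e_jv'^T+v'e_j^T)$. Here $v=\Sigma_0^{-1/2}x$ and $v'=\Sigma_0^{-1/2}x'$ are orthogonal to $e_j$ and have norm below one. Thus $EE'=z\,e_je_j^T+vv'^T$, and the integral (A.10) equals $(1-z)^{-1}$. Moreover,

$$|z(u)|\le\sum_{t,t'}f_t(u)f_{t'}(u)\Gamma_{k_tk'_{t'}}\le2S^2\le1/2,$$

so $(1-z)^{-1}\le1+2|z|$. Integrating over $u$ and taking the $n$th power gives

$$1+\chi^2(P_\pm,P_0)\le E\exp\Big(\sum_tg_t(k_t)\Big),$$

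where

$$g_t(k)=\sum_{t'}a_{tt'}\Gamma_{kk'_{t'}},\qquad a_{tt'}=2n\int_0^1f_tf_{t'}.$$

By (A.11) and the Cauchy–Schwarz inequality, $a_{tt'}\le\Lambda$. The $k'_{t'}$ are distinct, so

$$0\le g_t(k)\le2\Lambda,\qquad\sum_kg_t(k)\le2\sum_{t'}a_{tt'}.$$

Condition on $(k_t')$, and apply (A.12) successively for $t=s',\dots,1$. Using $e^g-1\le ge^{2\Lambda}$ for $0\le g\le2\Lambda$, we obtain

$$1+\chi^2(P_\pm,P_0)\le E\prod_t\Big(1+\frac2m\sum_k(e^{g_t(k)}-1)\Big)\le\exp\Big(\frac{4e^{2\Lambda}}m\sum_{t,t'}a_{tt'}\Big).$$

By (3.3) and (A.9),

$$\sum_{t,t'}a_{tt'}\le(2nS^2)\wedge(s^2\Lambda)\le p^{1-\epsilon}\log p,\qquad e^{2\Lambda}\le p^{\epsilon/4}.$$

Hence $\chi^2(P_\pm,P_0)\to0$, uniformly in the profile and in the conditioning. For large $n$, the total variation distance between $P_+$ and $P_-$ is thus at most $1/2$. Every guess of $\omega_j$ is then wrong with probability at least $1/4$.

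*Step 3: from signs to the spectral norm.* Let $\tilde\omega_j$ be the sign of $\sum_{k\in\mathcal K}\tilde\sigma_{jk}(1/2)$, with ties broken arbitrarily. Let $X$ be the fraction of $j\in\mathcal J$ with $\tilde\omega_j\ne\omega_j$. By Step 2, $EX\ge1/4$. Since $X\le1$, it follows that $P(X\ge1/8)\ge1/7$.

We have $\sum_{k\in\mathcal K}\sigma_{jk}(1/2)=\omega_jS$. Applying the error matrix to the indicator vector of $\mathcal K$ gives

$$\|\tilde\Sigma(1/2)-\Sigma(1/2)\|^2\ge S^2Xm_1/m.$$

This proves the lower bound of order $1\wedge R_C$, for both $\Sigma$ and $C$.

*Step 4: the variances.* We perturb one diagonal entry, as in [5]. Let $h=N^{-1/(2b+1)}$ and $f(u)=\epsilon_1h^b\psi((u-1/2)/h)$. Consider $\Sigma=I_p$ and the $p$ alternatives $\Sigma=I_p+fe_je_j^T$. For small $\epsilon_1$, all of them give laws in $\mathcal P$.

By (A.10) and (A.9), the $\chi^2$ divergence of the uniform mixture of the alternatives from the null is

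$$\frac1p\Big\{\Big(\int_0^1(1-f^2)^{-1/2}\Big)^n-1\Big\}\le\frac1p\exp\Big(n\int_0^1f^2\Big)\le\frac{e^\Lambda}p\to0.$$

At $u=1/2$, each alternative is at distance $\epsilon_1h^b$ from $I_p$. Consider the test that rejects the null when $\|\tilde\Sigma(1/2)-I_p\|\ge\epsilon_1h^b/2$. For large $n$, its error probabilities under the null and under the mixture add up to at least $1/2$. So under one of these laws, the estimation error is at least $\epsilon_1N^{-b/(2b+1)}/2$ with probability at least $1/4$. ∎

**Proof of Corollary 3.1.** We have $B_{jk}(H)\lesssim H^2+\tau_H\lesssim\tau_H$, with constants that do not depend on $\lambda$. For large $\lambda$, the bandwidth $H$ is therefore valid in the sense of the proof of Theorem 3.1. Every group then selects $H$, and $|\hat\theta_{jk}-\theta_{jk}|\le\lambda\tau_H$. Soft thresholding gives

$$|\hat c_{jk}(u)-c_{jk}(u)|\le|c_{jk}(u)|\wedge2\lambda\tau_H.$$

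Thus $\|\hat C(u)-C(u)\|\le2\lambda m_p(u)\tau_H$. Since $\rho_Q\lesssim\tau_H$, the result follows from (A.7). ∎

**Proof of Corollary 3.2.** Put $r=N^{-\gamma/(2\gamma+1)}$. As in the proof of Theorem 3.3, $\rho_Q\lesssim N^{-b/(2b+1)}$, and $\rho_{jk}\lesssim r$ for $j\ne k$ under any partition. Since $\eta_{jk}\le|c_{jk}|^\zeta\rho_{jk}^{1-\zeta}$, we have $\Delta_2\lesssim s_*r^{1-\zeta}$. Theorem 3.2 gives the upper bound.

For the lower bound, apply Theorem 3.4 with $\gamma_t=\gamma$, $L_t=1$ and $A_t=r\,\mathbf 1\{t\le s_*r^{-\zeta}\}$. Every law with this profile satisfies the hypotheses of the corollary. Because $(p-1)r\ge1$, we have $1\wedge R_C\asymp1\wedge s_*r^{1-\zeta}$. ∎

## REFERENCES

[1] Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–284.

[2] Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–2604. For the soft-thresholding variant used here, see [16].

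[3] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

[4] Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36**, 2055–2084.

[5] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118–2144.

[6] Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–2420.

[7] Chen, J., Li, D. and Linton, O. (2019). A new semiparametric estimation approach for large dynamic covariance matrices with multiple conditioning variables. *J. Econometrics* **212**, 155–176.

[8] Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* **41**, 2994–3021.

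[9] Chen, Z. and Leng, C. (2016). Dynamic covariance models. *J. Amer. Statist. Assoc.* **111**, 1196–1207.

[10] Dendramis, Y., Giraitis, L. and Kapetanios, G. (2021). Estimation of time-varying covariance matrices for large datasets. *Econometric Theory* **37**, 1100–1134.

[11] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[12] Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* **41**, 1462–1484.

[13] Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* **36**, 682–697.

[14] Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

[15] Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

[16] Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* **104**, 177–186.

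[17] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

[18] Wang, H., Peng, B., Li, D. and Leng, C. (2021). Nonparametric estimation of large covariance matrices with conditional sparsity. *J. Econometrics* **223**, 53–72.

[19] Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

[20] Yin, J., Geng, Z., Li, R. and Wang, H. (2010). Nonparametric covariance model. *Statist. Sinica* **20**, 469–479.

[21] Zhang, J. and Li, J. Factorized estimation of high-dimensional nonparametric covariance models. Preprint, University of Kent. Theorem numbers refer to the preprint.
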